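# A Short Proof of the Convergence of FABA under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

*Abstract*—FABA protects distributed stochastic gradient descent from Byzantine workers by repeatedly discarding the gradient farthest from the current mean. The main theorem of Xia, Tao and Li says that, under this rule, the gradient of a non-convex cost tends to zero almost surely. Their proof bounds moments up to order four, confines the iterates, and applies the quasi-martingale convergence theorem three times. We prove the theorem by summing one descent inequality for one potential function. The argument needs no confinement, no stopping time and no martingale theorem. It also applies to small constant learning rates.

*Index Terms*—Byzantine Attacks, Distributed Learning, Almost Sure Convergence

## 1 Introduction

Large models are often trained by many workers, which send stochastic gradients to a parameter server. If the server averages them, a single Byzantine worker can dictate the update. Blanchard et al. [2] proposed the rule Krum as a defense, and proved its convergence by adapting an argument of Bottou [3]. Xia, Tao and Li [1] studied FABA, which keeps most of the uploaded gradients, and followed the same plan. The plan has three stages, each ending with the quasi-martingale convergence theorem: the iterates are bounded, the cost converges, and the squared gradient norm converges.

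Other analyses of stochastic gradient descent are available. Bertsekas and Tsitsiklis [4] dispensed with boundedness of the iterates. Orabona [5] shortened their proof, and Liu and Yuan [6] extended his method. This is the shortest route we know of, and it combines martingale convergence with a lemma on numerical sequences. For Byzantine workers, Ruan et al. [7] bounded time averages of the expected squared gradient. Peng et al. [8] bounded the error of FABA by $2\alpha/(1-3\alpha)$ times the spread of the honest gradients, for a Byzantine fraction $\alpha<1/3$.

However, the convergence results in [4]–[8] assume a globally Lipschitz gradient. The theorem in [1] does not, and it allows every $\alpha<1/2$. The usual way to bridge the gap in smoothness is to prove confinement and then localize, which brings back the first stage of Bottou's argument.

In this paper we avoid that stage as well. Our contributions are:

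- We bound the error of FABA by $2\alpha/(1-2\alpha)$ times the honest spread, by examining a single deletion. The sample variance identity then shows that the hypotheses of [1] already bound the mean square of the aggregate by a multiple of the squared gradient. This is a strong growth condition of the kind *assumed* in [9], [10].
- We cut off the cost far from the origin and add a squared distance to a ball. The resulting potential has a globally Lipschitz gradient, and the expected update is a descent direction for it everywhere.
- We cap the gradient norm at a constant. The capped norm is globally Lipschitz, so its convergence follows from an absolutely convergent series, without any bound on the iterates.

## 2 Problem Definition and Analysis

In this section we fix the model and the meaning of the angle in the theorem.

### 2.1 Problem Definition

Let $Q:\mathbb R^d\to\mathbb R$ be the cost and $G(w)$ a random estimator of $\nabla Q(w)$. There are $n\ge2$ workers. At most $f=\lfloor\alpha n\rfloor$ of them are Byzantine, where $0\le\alpha<1/2$. The honest workers form a set $H$ of size $m\ge n-f$, so $m\ge2$.

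In round $t$ the server receives $g_1,\dots,g_n$, aggregates them into $A_t$, and sets

$$w_{t+1}=w_t-\gamma_tA_t. \tag{1}$$

The starting point $w_0$ and the rates $\gamma_t\ge0$ are given. We write $E_t$ for expectation conditional on the history before round $t$, and $v_t=\nabla Q(w_t)$.

We use the sampling model of [2], on which [1] builds. Given the history, the honest gradients are independent copies of $G(w_t)$. The other uploads are arbitrary and may depend on the honest ones. Appendix B treats a single worker and dependent workers.

### 2.2 The Angle Condition

The mean and the spread of the honest gradients in round $t$ are

$$\bar g_t=\frac1m\sum_{i\in H}g_i,\qquad \epsilon_t=\max_{i\in H}\|g_i-\bar g_t\|.$$

In [1], an acute angle $\theta$ is defined by $\sin\theta=\epsilon/((1-2\alpha)\|g_{true}\|)$, where $\epsilon$ bounds the spread, and is used as a constant throughout the proof. The vector $g_{true}$ is defined there as $\bar g_t$, but in the convergence proof it plays the role of $v_t$. To cover both readings, we require only that $\theta\in[0,\pi/2)$ satisfy

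$$\epsilon_t\le(1-2\alpha)\sin\theta\cdot\max\{\|\bar g_t\|,\|v_t\|\}\quad\text{almost surely, for all }t. \tag{2}$$

Section 3.3 shows that the angle may also vary between rounds.

## 3 FABA Algorithm Details

In this section we recall the algorithm, prove two lemmas and state the theorem.

### 3.1 Overview

For a set $S$ of workers, let $\mu_S$ be the mean of their uploads.

**Algorithm 1** FABA [1]

1. Start with $S=\{1,\dots,n\}$.
2. Repeat $f$ times: remove from $S$ an index $i$ maximizing $\|g_i-\mu_S\|$, breaking ties arbitrarily.
3. Return $A_t=\mu_S$.

When $\alpha n$ is an integer, the loop printed in [1] stops one deletion early. We follow the analysis in [1], which makes $\alpha n$ deletions.

### 3.2 Convergence Guarantee

As observed in [1], an honest gradient can be deleted only when all remaining gradients are close together. We use this observation once, at the first honest deletion.

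**Lemma 1.** *For all uploads, $\|A_t-\bar g_t\|\le\frac{2\alpha}{1-2\alpha}\,\epsilon_t$.*

*Proof.* Let $F$ be the final set. If no honest index is deleted, then $F=H$, because $|F|\le|H|$, and the error is zero.

Otherwise let $S$ be the set just before the first honest deletion, and let $R=\max_{i\in S}\|g_i-\mu_S\|$. Both $T=H$ and $T=F$ are subsets of $S$ of size at least $(1-\alpha)n$. The deviations from $\mu_S$ sum to zero over $S$, so for both sets

$$\|\mu_T-\mu_S\|=\frac1{|T|}\Big\|\sum_{i\in S\setminus T}(g_i-\mu_S)\Big\|\le\frac{\alpha}{1-\alpha}R.$$

An honest gradient attains $R$. Hence $R\le\epsilon_t+\frac{\alpha}{1-\alpha}R$, that is, $R\le\frac{1-\alpha}{1-2\alpha}\epsilon_t$. Therefore $\|\mu_F-\mu_H\|\le\frac{2\alpha}{1-\alpha}R\le\frac{2\alpha}{1-2\alpha}\epsilon_t$. □

Next we compare the aggregate with the gradient of the cost.

**Lemma 2.** *Suppose that $EG(w)=\nabla Q(w)$ and $E\|G(w)\|^2<\infty$ for all $w$, and that (2) holds. Then, for a constant $K$,*

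$$\|E_tA_t-v_t\|\le\sin\theta\,\|v_t\|,\qquad E_t\|A_t\|^2\le K\|v_t\|^2. \tag{3}$$

*Proof.* Put $s=(1-2\alpha)\sin\theta$ and $\sigma=(E_t\epsilon_t^2)^{1/2}<\infty$. By unbiasedness of the sample variance,

$$E_t\|\bar g_t-v_t\|^2=\frac{1}{m(m-1)}\sum_{i\in H}E_t\|g_i-\bar g_t\|^2\le\sigma^2.$$

Condition (2) gives $\epsilon_t\le s(\|v_t\|+\|\bar g_t-v_t\|)$. Taking $L^2$ norms, we get $\sigma\le s(\|v_t\|+\sigma)$, so $\sigma\le\frac{s}{1-s}\|v_t\|$. Since $2\alpha<1-s$, Lemma 1 yields

$$\big(E_t\|A_t-\bar g_t\|^2\big)^{1/2}\le\frac{2\alpha}{1-s}\sin\theta\,\|v_t\|\le\sin\theta\,\|v_t\|. \tag{4}$$

The first claim follows because $E_t\bar g_t=v_t$. For the second, $(E_t\|A_t\|^2)^{1/2}\le\|v_t\|+\sigma+\sin\theta\|v_t\|\le\frac{2}{1-s}\|v_t\|$. □

We can now state Theorem 2 of [1].

**Theorem 1.** *Suppose that:*

1. *$Q$ is non-negative and of class $C^3$;*
2. *$\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$;*
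3. *$EG(w)=\nabla Q(w)$, and $E\|G(w)\|^p\le B_p(1+\|w\|^p)$ for $p=2,3,4$ and constants $B_p>0$;*
4. *$\epsilon_t<C\|G\|$ for a small constant $C<1$;*
5. *with $\theta$ as in (2), there are $D\ge0$, $e>0$ and $0\le\psi<\pi/2-\theta$ such that, whenever $\|w\|^2>D$,*

$$\|\nabla Q(w)\|\ge e,\qquad\langle w,\nabla Q(w)\rangle\ge\cos\psi\,\|w\|\,\|\nabla Q(w)\|.$$

*Then the FABA iterates satisfy $\nabla Q(w_t)\to0$ almost surely.*

The proof replaces $Q$ by a globally smooth potential and sums its descent inequality. It is given in full in Appendix A, and it uses nothing about FABA beyond (3).

### 3.3 Remarks

First, the proof uses less than the theorem assumes. Condition 4 and the third and fourth moments are never used, and $\nabla Q$ need only be locally Lipschitz. Square summability serves only to make $\gamma_t$ eventually small. Thus the conclusion also holds for every sufficiently small constant rate $\gamma>0$, and then (7) below gives

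$$\frac1k\sum_{t<k}E\|\nabla Q(w_t)\|^2\le\frac{2V(w_0)}{\delta\gamma k}.$$

Second, the angle may vary. Suppose (2) holds with random angles $\theta_t\le\theta^*<\pi/2$. Condition 4 supplies such a bound when $C/(1-C)<1-2\alpha$. Suppose also that $\psi<\pi/2-\theta_t$ is required only when $\|w_t\|^2>D$. Apply Lemma 2 with the angle $\min\{\theta^*,\pi/2-\psi\}$ in that region and with $\theta^*$ elsewhere. By the first inequality in (4), the relative bias is at most a constant smaller than $\cos\psi$ in that region, and smaller than $1$ elsewhere. The proof then goes through with $\delta$ equal to the smaller of these two margins.

Finally, the result concerns FABA only. The analogous statement for VBOR [1, Theorem 3], which averages the uploads within one standard deviation of the mean, fails under a collusion of the type described in [2]. Take $Q(w)=w^2/2$ and $w_0=1$. Three honest workers upload the exact gradient $1$, and two Byzantine workers upload $-3$ and $-15$. The mean is $-3$ and the standard deviation lies between $6$ and $7$. Only $-15$ is discarded, so the aggregate is $0$ and the iterate never moves.

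## 4 Conclusion

The convergence theorem for FABA follows from a bound at one deletion, the sample variance identity and one descent inequality. Truncating the cost and the gradient norm removes the need for confinement. The second moment bound implied by the angle condition removes the need for martingale convergence.

## Appendix A: Proof of Theorem 1

*Proof.* **(Potential).** Let $\delta=\cos\psi-\sin\theta>0$ and $r=\max\{1,\sqrt D\}$. By condition 3 and Jensen's inequality, $\|\nabla Q(w)\|\le b\|w\|$ for $\|w\|\ge1$, where $b=\sqrt{2B_2}$. Take a smooth, compactly supported $\chi\ge0$ that equals $1$ for $\|w\|\le2r$. Put $N=\sup\|\nabla(\chi Q)\|$, $M=b+2N/\delta$, and

$$V(w)=\chi(w)Q(w)+M(\|w\|-r)_+^2\ \ge0.$$

The last term is a quadratic analogue of the quartic confinement function in [3]. Its gradient is $2M(w-\Pi w)$, where $\Pi$ is the projection onto the ball of radius $r$. So $\nabla V$ is Lipschitz on all of $\mathbb R^d$, say with constant $L$.

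We claim that, for every $w$ and $a$, with $v=\nabla Q(w)$,

$$\|a-v\|\le\sin\theta\,\|v\|\quad\Longrightarrow\quad\langle\nabla V(w),a\rangle\ge\delta\|v\|^2. \tag{5}$$

The vector $w-\Pi w$ vanishes for $\|w\|\le r$. For $\|w\|>r$ it equals $(1-r/\|w\|)w$, and condition 5 gives $\langle w,a\rangle\ge\delta\|w\|\|v\|$. There are two cases.

- If $\|w\|\le2r$, then $\langle\nabla V(w),a\rangle\ge\langle v,a\rangle\ge(1-\sin\theta)\|v\|^2\ge\delta\|v\|^2$.
- If $\|w\|>2r$, then $\|a\|\le2\|v\|$ gives $\langle\nabla V(w),a\rangle\ge(M\delta\|w\|-2N)\|v\|\ge\delta b\|w\|\|v\|\ge\delta\|v\|^2$.

**(Descent).** By (3) and (5),

$$\begin{aligned}E_tV(w_{t+1})&\le V(w_t)-\gamma_t\langle\nabla V(w_t),E_tA_t\rangle+\tfrac L2\gamma_t^2E_t\|A_t\|^2\\&\le V(w_t)-\gamma_t\big(\delta-\tfrac{LK}{2}\gamma_t\big)\|v_t\|^2.\end{aligned} \tag{6}$$

By induction from (1), (3) and condition 3, each $w_t$ is square integrable, so $EV(w_t)<\infty$. Choose $t_0$ such that $\gamma_t\le\delta/(LK)$ for $t\ge t_0$. Taking expectations in (6) and summing, we obtain

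$$\sum_{t\ge t_0}\gamma_tE\|v_t\|^2\le\frac2\delta EV(w_{t_0})<\infty. \tag{7}$$

Also $E\|A_t\|^2\le KE\|v_t\|^2$. A non-negative series with finite expectation is almost surely finite, so

$$\sum_t\gamma_t\big(\|v_t\|^2+\|A_t\|^2\big)<\infty\quad\text{almost surely}. \tag{8}$$

**(Convergence).** As in [3], we follow a squared gradient norm, but we cap it first. The function $h(w)=\min\{\|\nabla Q(w)\|,e\}$ is locally Lipschitz, and it is constant outside a ball by condition 5. Hence it is globally Lipschitz, say with constant $\ell$. The numbers $h_t=h(w_t)$ satisfy $h_t\le\|v_t\|$ and $|h_{t+1}-h_t|\le\ell\gamma_t\|A_t\|$, so

$$|h_{t+1}^2-h_t^2|\le2\ell\gamma_t\|v_t\|\|A_t\|+\ell^2\gamma_t^2\|A_t\|^2.$$

On the event (8), the right side is summable, so $h_t^2$ converges. Its limit is $0$, because $\sum_t\gamma_th_t^2<\infty$ while $\sum_t\gamma_t=\infty$. Thus eventually $h_t<e$, and $\|v_t\|=h_t\to0$. □

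## Appendix B: Other Sampling Models

This appendix is not needed for Theorem 1. It checks that nothing was lost by adopting the model of Section 2.1.

**(One worker, or dependent workers).** Suppose that $n=1$, or that the honest gradients are arbitrarily dependent copies of $G(w_t)$ with $\epsilon_t\le(1-2\alpha)\sin\theta\|v_t\|$. The conclusion still holds, using the fact that an $L^2$-bounded martingale converges almost surely.

Put $a_t=E_tA_t$. Lemma 1 and condition 3 give $\|a_t-v_t\|\le\sin\theta\|v_t\|$ and $\frac L2E_t\|A_t\|^2\le c(1+V(w_t))$ for some constant $c$. The first line of (6) and (5) then give

$$E_t[1+V(w_{t+1})]\le(1+c\gamma_t^2)(1+V(w_t))-\delta\gamma_t\|v_t\|^2.$$

Hence $\sup_tEV(w_t)<\infty$ and $\sum_t\gamma_tE\|v_t\|^2<\infty$. In particular the martingale series $\sum_t\gamma_t(A_t-a_t)$ is bounded in $L^2$ and converges almost surely.

Following a standard device of stochastic approximation, set $z_t=w_t-\sum_{j\ge t}\gamma_j(A_j-a_j)$. Then $z_t-w_t\to0$ and $z_{t+1}=z_t-\gamma_ta_t$. For any $\eta>0$, the numbers $u_t=(h(z_t)-\eta)_+$ eventually satisfy $u_t\le\|v_t\|$ and $|u_{t+1}-u_t|\le2\ell\gamma_t\|v_t\|$. The last step of Appendix A gives $u_t\to0$. As $\eta$ is arbitrary, $h(w_t)\to0$, and so $v_t\to0$.

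**(Dependent workers, with the angle measured against $\bar g_t$).** In this remaining case the conclusion can fail. Take $Q(w)=w^2/2$, $w_0=0$, $n=3$, $\alpha=1/3$, $\gamma_t=1/(t+2)$ and a small $c>0$. With fresh independent fair signs $\zeta_t,\zeta_t'$, the two honest workers upload $(w_t+\zeta_t)(1\pm c\zeta_t')$. The Byzantine worker copies the larger value, which FABA then returns.

By induction $|w_t|<1$. We have $\epsilon_t=c|\bar g_t|$, and conditions 1–5 hold with $\sin\theta=3c$. But $E_tA_t=w_t+c$, so $Ew_t\to-c$. By bounded convergence, $w_t$ cannot tend to $0$ almost surely.
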